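# ONE DENSITY ESTIMATE FOR ALL REARRANGEMENT INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

From $n$ independent observations with density $f$ on $\mathbf R^d$ we construct an estimate that is not tuned to any particular norm. If $f$ is uniformly continuous then, with probability one, for all large $n$ its error in every rearrangement invariant norm is at most a constant times the expected error of the kernel estimate whose bandwidth matrix is best for $f$ and for that norm. The kernel may be any probability density, and the constant depends on neither $f$ nor the norm. The same bound holds in $L_p$, $1\le p<\infty$, for every density in $L_p$. We also show that no translation equivariant estimate is uniformly consistent unless $f$ has a uniformly continuous version. Finally, on bounded anisotropic Nikolskii classes of smoothness below a preassigned order, our estimate attains the minimax $L_p$ rates in the interior of the tail and dense zones with no logarithmic factor.

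## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbf R^d$. For a probability density $K$ and an invertible matrix $H$, put $K_H(x)=K(H^{-1}x)/|\det H|$ and
$$f_{n,H}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$
Take $H=h_nI$ and $K$ bounded, Riemann integrable and compactly supported. Devroye and Wagner (1980) proved that $f_{n,H}\to f$ uniformly w.p. 1 if $f$ is uniformly continuous, $h_n\to0$ and $nh_n^d/\log n\to\infty$ (see also Bertrand-Retali (1978)). Their paper raises two further matters: how the data should determine the amount of smoothing, and whether uniform continuity is necessary.

Bandwidth selection has since been studied one norm at a time, and the answers conflict. Even for smooth, compactly supported $f$ and the usual kernels, the best $h_n$ has order $n^{-1/(d+4)}$ in $L_1$ and $(\log n/n)^{1/(d+4)}$ in the supremum norm. We show that, up to a constant factor, one need not choose between norms.

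Call $\|\cdot\|$ a *symmetric norm* if it is a rearrangement invariant Banach function norm on $\mathbf R^d$ in the sense of Bennett and Sharpley (1988). Thus $\|g\|\in[0,\infty]$ depends only on the distribution of $|g|$ under Lebesgue measure, it is finite for indicators of sets of finite volume, and $0\le g_k\uparrow g$ implies $\|g_k\|\uparrow\|g\|$. Examples are the $L_p$ norms, $1\le p\le\infty$, and the Orlicz and Lorentz norms.

Fix an integer $r\ge3$. In Section 2 we define a translation equivariant estimate $\hat f_n$ which depends only on $r$ and the data.

**Theorem 1.** *For every probability density $K$ there is a constant $C=C(K,d,r)$ with the following properties.*

(a) *If $f$ is uniformly continuous, there is an $n_0$ such that for each $n\ge n_0$, with probability at least $1-n^{-2}$,*
$$\|\hat f_n-f\|\le C\inf_HE\|f_{n,H}-f\| \tag{1.1}$$
*holds for all symmetric norms simultaneously. The infimum is over all invertible matrices.*

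(b) *If $1\le p<\infty$ and $f\in L_p$, there is an $n_0$ such that for each $n\ge n_0$, (1.1) holds for the $L_p$ norm with probability at least $1-n^{-2}$.*

*In both cases $E\|\hat f_n-f\|$ obeys the same bound for $n\ge n_0$.*

**Remarks.** By the Borel–Cantelli lemma, (1.1) holds for all large $n$ w.p. 1. The number $n_0$ depends on $f$ and $K$, and in (b) on $p$. The kernel need not be bounded or Riemann integrable, and no moments of $f$ or $K$ are required. The estimate $\hat f_n$ is not itself a kernel estimate and need not integrate to one. We have not tried to make $C$ small.

For a single norm, bounds like (1.1) go back to Stone (1984), who obtained the factor $1$ in $L_2$ for bounded $f$, and to Devroye and Lugosi (1996), who obtained the factor $3$ in $L_1$ for all $f$. Inequalities with remainder terms are known in $L_p$ (Goldenshluger (2009), Goldenshluger and Lepski (2011)) and in $L_\infty$ (Lepski (2013), Maillard (2025)). Each of these rules is built for its own norm.

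Wavelet thresholding serves many norms at once, at the price of logarithmic factors (Donoho et al. (1995)). In Gaussian models, exact minimax orders for several losses at once were obtained by Johnstone and Silverman (2005) and, for Hölder classes and all $L_p$, by Schmidt-Hieber (2013). We know of no earlier estimate that satisfies (1.1), density by density, in both $L_1$ and $L_\infty$.

The second matter has an answer which covers every method of estimation. Write $\Delta_yg=g-g(\cdot-y)$.

**Theorem 2.** *For any density $f$ and any symmetric norm, the following are equivalent.*

(i) $\|\Delta_yf\|\to0$ *as* $y\to0$.

(ii) $\|\hat f_n-f\|\to0$ *w.p. 1.*

(iii) *Some sequence of estimates is consistent in probability, in this norm, at $f(\cdot-y)$ for every $y$ in a set that is not Lebesgue null.*

For the $L_\infty$ norm, (i) says that $f$ has a uniformly continuous version. If it has none, every estimate fails to be uniformly consistent at almost every translate of $f$, and an equivariant estimate fails at $f$ itself. Schuster (1969) proved necessity for a class of kernel estimates on the line.

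The estimate $\hat f_n$ also adapts to uneven smoothness. Let $0<\beta_j<r$ and $1\le q_j\le\infty$, and let $e_1,\dots,e_d$ be the coordinate vectors. Let $\mathcal N$ be the class of densities with
$$f\le M,\qquad \|\Delta_{ue_j}^rf\|_{q_j}\le M|u|^{\beta_j}\quad(u\in\mathbf R,\ 1\le j\le d).$$
Put
$$\frac1\beta=\sum_j\frac1{\beta_j},\qquad\frac1s=\sum_j\frac1{\beta_jq_j},\qquad p_-=\frac{2+1/\beta}{1+1/s},\qquad p_+=s(2+1/\beta).$$

**Theorem 3.** *For each such class and each $p\in(1,\infty]$ other than $p_-$ and $p_+$, we have $\sup_{f\in\mathcal N}E\|\hat f_n-f\|_p=O(\varphi_n)$, where*
$$\varphi_n=\begin{cases}
n^{-(1-1/p)/(1+1/\beta-1/s)},&p<p_-,\\
n^{-\beta/(2\beta+1)},&p_-<p<p_+,\\
(\log n/n)^{s/p},&p>p_+,\ s\le1,\\
(\log n/n)^{(1-1/s+1/(p\beta))/(2-2/s+1/\beta)},&p>p_+,\ s>1.
\end{cases}$$

These four zones were identified by Goldenshluger and Lepski (2014), following the univariate work of Juditsky and Lambert-Lacroix (2004). Their lower bounds show that, for finite $p$, the first, second and fourth orders cannot be improved even when $\mathcal N$ and $p$ are known. In the first two zones, called the tail and dense zones, their upper bounds carry extra powers of $\log n$. Theorem 3 removes these, with an estimate that knows neither $\mathcal N$ nor $p$. For the white noise model and a given $p$, the logarithm in the dense zone was removed by Lepski (2015).

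## 2. Details

Throughout, $n\ge3$, $\ell=\log n$ and $\varepsilon=(\ell/n)^{1/2}$. We write $\mu$ for the law of $X_1$, $\mu_n$ for the empirical measure, and $|\cdot|$ for the Euclidean and operator norms. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $r$ and, where it appears, $K$.

The argument rests on the excess of a function over a level $t\ge0$,
$$\Phi_t(g)=\int(|g|-t)_+\,dx.$$
This functional is convex and $1$-Lipschitz on $L_1$. If $\nu$ is a signed measure of total variation at most $a$, then
$$\Phi_{t+t'}(g+g')\le\Phi_t(g)+\Phi_{t'}(g'),\qquad\Phi_{at}(\nu*g)\le a\Phi_t(g). \tag{2.1}$$
For every symmetric norm,
$$\Phi_t(g)\le\sum_i\Phi_t(g_i)\ \text{ for all }t\ge0\quad\Longrightarrow\quad\|g\|\le\sum_i\|g_i\|. \tag{2.2}$$
Indeed, $\sum\Phi_t(g_i)\le\Phi_t(\sum|g_i|)$, and the decreasing rearrangement $g^*$ satisfies $\int_0^ug^*=\inf_t(ut+\Phi_t(g))$. So (2.2) is the Hardy–Littlewood–Pólya principle (Bennett and Sharpley (1988), Chapter 2, Theorem 4.6).

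A symmetric norm is a supremum of functionals $\int|g|w$, so Jensen's inequality applies to it. We scale it so that the indicator of a unit cube has norm one. Then
$$\int_B|g|\le\|g\|\le\max(\|g\|_1,\|g\|_\infty)\qquad\text{if }\operatorname{vol}B=1. \tag{2.3}$$

By (2.2), it is enough to make $\Phi_t$ of the error small at every level. At a fixed level, $\Phi_t$ of the random part of a kernel estimate is concentrated like an $L_1$ error, and it vanishes once $t$ exceeds a uniform bound of the Devroye–Wagner type. These two facts allow a good bandwidth to be chosen for each $t$. The first lemma merges the choices.

**Lemma 1.** *Let $g_1,\dots,g_m\in L_1$. Let $c_1,\dots,c_m:[0,\infty)\to[0,\infty)$ be nonincreasing, continuous at $0$, and zero for large $t$. Suppose that*
$$\Phi_t(g_i-g_j)\le c_i(t)+c_j(t)\qquad\text{for all }i,j,t.$$
*Then the function $F$ constructed below lies between $\min_jg_j$ and $\max_jg_j$, and*
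$$\Phi_{6t}(F-g_j)\le9c_j(t)\qquad\text{for all }j,t.$$

To construct $F$, let $c_*=\min_jc_j$ and $t_0=0$. As long as $c_*(t_k)>0$, let $t_{k+1}$ be the least integer power of two with $c_*(t_{k+1})\le c_*(t_k)/2$. Such a power exists, $t_{k+1}\ge2t_k$, and the sequence terminates. Let $g^{(k)}$ be the first $g_j$ with $c_j(t_k)=c_*(t_k)$. Put $F_0=g^{(0)}$, and let $F_k(x)$ be the point of the interval
$$[g^{(k)}(x)-2t_k,\ g^{(k)}(x)+2t_k]$$
nearest to $F_{k-1}(x)$. The last $F_k$ is $F$.

Discretizing at the points where a function halves is a device from interpolation theory (Brudnyi and Krugljak (1991)). Related ways of reconciling two losses appear in Cai, Low and Zhao (2007) and Schmidt-Hieber (2013).

**The estimate.** Let $\kappa(u)=(1-|u|)_+$ and
$$\psi_1(u)=\sum_{k=1}^r(-1)^{k+1}\binom rk\frac1k\kappa\Big(\frac uk\Big),\qquad\psi(x)=\prod_{j=1}^d\psi_1(x_j),\qquad A=\|\psi\|_1.$$
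The kernel $\psi$ integrates to one, vanishes outside $(-r,r)^d$, and has an integrable Fourier transform. For an invertible matrix $G$ put
$$v=|\det G|,\qquad g_G=\psi_G*\mu_n,\qquad b_G=\psi_G*f-f,\qquad Z_G=g_G-\psi_G*f.$$

Convolution with $\psi_G$ equals $T_1\cdots T_d$, where $T_jg=\int g(\cdot-uGe_j)\psi_1(u)\,du$. Moreover $g-T_jg=\int\Delta^r_{uGe_j}g\;\kappa(u)\,du$. Telescoping gives a decomposition for which, in every symmetric norm,
$$b_G=\sum_{j=1}^db_{G,j},\qquad\|b_{G,j}\|\le C\sup_{|u|\le1}\|\Delta^r_{uGe_j}f\|. \tag{2.4}$$

Choose $J$ with $n^2\le2^J<2n^2$. Let $\mathcal G$ be the set of matrices with entries in $2^{-J}\mathbf Z\cap[-1,1]$ and $v\ge1/n$. It has at most $n^{5d^2}$ elements. Let $N_G$ be the largest number of observations in a translate of $G[0,1)^d$, and put
$$\theta_G(N)=\frac{\min(N,\sqrt{\ell N})}{nv},\qquad\tilde Z_G=\frac1n\sum_{i\le n/2}\big(\psi_G(\cdot-X_{2i})-\psi_G(\cdot-X_{2i-1})\big).$$
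With a constant $a=a(d,r)$ fixed in the proof of Lemma 2, define
$$V_G(t)=a\big(\Phi_t(\tilde Z_G)+\varepsilon\big)I_{[t<\theta_G(N_G)]},$$
$$U_G(t)=\sup_{u\ge t}\,\max_{G'\in\mathcal G}\big(\Phi_{au}(\psi_G*g_{G'}-g_{G'})-V_{G'}(u)\big)_+.$$
The comparison of $\psi_G*g_{G'}$ with $g_{G'}$ is due to Goldenshluger and Lepski (2011). Penalties formed from two half samples were used by Bartlett, Boucheron and Lugosi (2002).

Since $\psi_G*g_{G'}=\psi_{G'}*g_G$, (2.1) gives
$$\Phi_{2at}(g_G-g_{G'})\le(U_G+V_G)(t)+(U_{G'}+V_{G'})(t).$$
Lemma 1 therefore applies to the functions $g_G$, $G\in\mathcal G$, with $c_G(t)=(U_G+V_G)(t/(2a))$. We define $\hat f_n$ to be the resulting $F$. For every sample,
$$\Phi_{12at}(\hat f_n-g_G)\le9(U_G+V_G)(t),\qquad\|\hat f_n\|\le\sum_{G\in\mathcal G}\|g_G\|\le Cn^{5d^2+1}. \tag{2.5}$$

For the analysis, put $D=5d^2+2$ and
$$m_G=n\sup_x\mu(x+G[0,1)^d),\qquad\bar\theta_G=\theta_G(\max(N_G,m_G)).$$
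Given a symmetric norm, let $\rho(\theta)=\|\theta I_B\|$, where $\operatorname{vol}B=\varepsilon/\theta$. By (2.2) and (2.3), $\rho$ is nondecreasing and $\rho(\theta)\le\max(\theta,\varepsilon)$.

**Lemma 2.** *For every density $f$ there is an event $\mathcal E$ of probability at least $1-n^{-D}$ on which, for all $G\in\mathcal G$, we have $N_G\le C(m_G+\ell)$ and*
$$\Phi_{Ct}(\hat f_n-f)\le C\Phi_t(b_G)+C\big(E\Phi_t(Z_G)+\varepsilon\big)I_{[t<\bar\theta_G]}\qquad\text{for all }t\ge0. \tag{2.6}$$
*On the same event, for all $G\in\mathcal G$ and all symmetric norms,*
$$\|\hat f_n-f\|\le C\big(\|b_G\|+E\|Z_G\|+\rho(\bar\theta_G)\big). \tag{2.7}$$

One consequence is immediate. Fix a power of two $h\le1$ and take $G=hI$. Then $E\|Z_G\|_1\to0$ by the law of large numbers in $L_1$, $E\|Z_G\|_\infty\le C/(v\sqrt n)$ by Fourier inversion, and $\bar\theta_G\le\varepsilon/v$. By (2.3), (2.4) and (2.7),
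$$\|\hat f_n-f\|\le C\sup_{|y|\le h}\|\Delta_yf\|+o(1)\qquad\text{on }\mathcal E, \tag{2.8}$$
where the $o(1)$ term is nonrandom and does not depend on the norm.

The last lemma compares $\psi$ with an arbitrary kernel. Call the sets $G(z+[0,1)^d)$, $z\in\mathbf Z^d$, *cells*, and let $Q(x)$ be the cell containing $x$. With independent fair signs $\sigma_i$, put
$$S_G=\frac1{nv}\sum_{i=1}^n\sigma_iI_{Q(X_i)},\qquad R(H)=E\|f_{n,H}-f\|.$$

**Lemma 3.** *For every density $f$, every symmetric norm and all invertible $G$ and $H$,*

(i) $\|\Delta^r_{Hu}f\|\le CR(H)$ *if* $|u|\le2$;

(ii) $E\|Z_G\|\le CE\|S_G\|$;

(iii) $E\|S_G\|\le C\big(R(H)+\|f\|/\sqrt n\big)$ *if* $|G^{-1}H|\le2$.

**Proof of Lemma 1.** Each $F_k$ lies between $F_{k-1}$ and $g^{(k)}$, which gives the first assertion. Since $|F_k-g^{(k)}|\le2t_k\le t_{k+1}$,
$$|F_{k+1}-F_k|=\big(|F_k-g^{(k+1)}|-2t_{k+1}\big)_+\le\big(|g^{(k)}-g^{(k+1)}|-t_{k+1}\big)_+.$$
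The integral of the right side is at most $c_*(t_k)+c_*(t_{k+1})\le\frac32c_*(t_k)$. Summing a geometric series gives $\|F-F_k\|_1\le3c_*(t_k)$.

Let $t$ be zero or a power of two, and let $k$ be the last index with $t_k\le t$. By construction, $c_*(t_k)\le2c_*(t)$. Hence
$$\Phi_{3t}(F-g_j)\le\|F-F_k\|_1+\Phi_{2t}(F_k-g^{(k)})+\Phi_t(g^{(k)}-g_j)\le4c_*(t_k)+c_j(t)\le9c_j(t).$$
For any other $t$, round up to a power of two.

**Proof of Lemma 2.** Changing one observation changes $\Phi_t(Z_G)$ by at most $2A/n$. The inequality of McDiarmid (1989), used as in Devroye (1991), gives
$$P\{|\Phi_t(Z_G)-E\Phi_t(Z_G)|>x\}\le2e^{-nx^2/(2A^2)}.$$
The function $t\mapsto E\Phi_t(Z_G)$ decreases continuously from at most $2A$ to $0$. Choose at most $2An+2$ levels, from $0$ to $2\|\psi\|_\infty/v$, between which it changes by at most $1/n$. The same can be done for $\tilde Z_G$. By monotonicity in $t$ and a union bound, with probability at least $1-n^{-D}/2$,
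$$|\Phi_t(Y)-E\Phi_t(Y)|\le C\varepsilon\qquad(t\ge0,\ G\in\mathcal G,\ Y=Z_G\text{ or }\tilde Z_G). \tag{2.9}$$

Let $Z'$ and $Z''$ be the centered contributions of the two half samples. Then $\tilde Z_G=Z'-Z''$ and $\|Z_G-Z'-Z''\|_1\le2A/n$. By Jensen's inequality, $E\Phi_t(Z')$ is at most $E\Phi_t(Z_G)$ and at most $E\Phi_t(\tilde Z_G)$. So (2.1) and (2.9) imply
$$\Phi_{2t}(Z_G)\le2\Phi_t(\tilde Z_G)+C\varepsilon,\qquad\Phi_{2t}(\tilde Z_G)\le2E\Phi_t(Z_G)+C\varepsilon. \tag{2.10}$$

Next we use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For a class of sets with shatter coefficient $s(2n)$, each of
$$\sup_B\frac{\mu(B)-\mu_n(B)}{\sqrt{\mu(B)}},\qquad\sup_B\frac{\mu_n(B)-\mu(B)}{\sqrt{\mu_n(B)}}$$
exceeds $x$ with probability at most $4s(2n)e^{-nx^2/4}$. For parallelepipeds, $s(2n)$ is polynomial in $n$. Thus, with probability at least $1-n^{-D}/2$, every parallelepiped $B$ satisfies
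$$n|\mu_n(B)-\mu(B)|\le C\big(\sqrt{\ell n\mu_n(B)}+\ell\big). \tag{2.11}$$
Let $\mathcal E$ be the event that (2.9) and (2.11) hold. On it, $N_G\le C(m_G+\ell)$.

Since $\kappa(u)=\int_0^1I_{[|u|<x]}\,dx$, the kernel $\psi$ is a signed mixture of indicators of boxes inside $(-r,r)^d$. Therefore, on $\mathcal E$,
$$\|Z_G\|_\infty\le\frac{C\sqrt{\ell(N_G+\ell)}}{nv},\qquad\|g_G\|_\infty\le\frac{CN_G}{nv},\qquad\|\psi_G*f\|_\infty\le\frac{Cm_G}{nv}. \tag{2.12}$$
In particular $\|Z_G\|_\infty\le C\bar\theta_G$. This follows from the first bound if $\max(N_G,m_G)>\ell$, and from the other two if not.

We claim that, for $a$ large enough,
$$\Phi_{au}(\psi_G*g_{G'}-g_{G'})\le A\Phi_u(b_G)+V_{G'}(u)\qquad\text{on }\mathcal E. \tag{2.13}$$
The function on the left equals $\psi_{G'}*b_G+(\psi_G*Z_{G'}-Z_{G'})$. There are three cases.

- If $u<\theta_{G'}(N_{G'})$, the left side is at most $A\Phi_u(b_G)+(A+1)\Phi_{2u}(Z_{G'})$ by (2.1). Now apply (2.10).
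- If $u\ge\theta_{G'}(N_{G'})$ and $N_{G'}>\ell$, then $\|Z_{G'}\|_\infty\le Cu$ by (2.12), and only the bias term remains.
- If $u\ge\theta_{G'}(N_{G'})$ and $N_{G'}\le\ell$, then $\|g_{G'}\|_\infty\le Cu$, and the left side is zero.

This proves (2.13) and fixes $a$. Consequently $U_G(t)\le A\Phi_t(b_G)$.

Now write $\hat f_n-f=(\hat f_n-g_G)+b_G+Z_G$. For the first term use (2.5) at level $2t$, together with the second inequality of (2.10). For the last use (2.9) and $\|Z_G\|_\infty\le C\bar\theta_G$. By (2.1), this gives (2.6).

Finally, fix $G$ and a norm. Since $P(\mathcal E)>1/2$, some realization $z$ of $Z_G$ satisfies both (2.9) and $\|z\|\le2E\|Z_G\|$. Thus $E\Phi_t(Z_G)\le\Phi_t(z)+C\varepsilon$ for all $t$. Also $\varepsilon I_{[t<\theta]}\le\Phi_t(2\theta I_B)$ when $\operatorname{vol}B=\varepsilon/\theta$. Hence (2.7) follows from (2.6) and (2.2).

**Proof of Lemma 3.** (i) Let $P_\tau$ be the law of the sum of a Poisson($\tau$) number of independent steps with density $K$. We first use the splitting idea of Mineka (1973) to show that
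$$\|(\delta_0-\delta_u)*P_\tau\|_{TV}\le C\tau^{-1/2}\qquad(|u|\le2), \tag{2.14}$$
where $\delta_u$ is the unit mass at $u$.

For $|u|$ below a constant depending on $K$, the function $\alpha=\min(K,K(\cdot+u))$ has integral at least $1/2$. Since $K\ge\frac12\alpha*(\delta_0+\delta_u)$, each step contains, with probability $\int\alpha$, an independent summand equal to $0$ or $u$ with equal chances. Given that $W$ steps do so, the sum is an independent translate of $u$ times a Binomial$(W,1/2)$ variable. So the left side of (2.14) is at most
$$2E(W+1)^{-1/2}\le2(2/\tau)^{1/2}.$$
Larger $u$ are split into a bounded number of small increments.

Since $P_\tau=P_{\tau/r}^{*r}$, the measure $(\delta_0-\delta_u)^{*r}*P_\tau$ has total variation at most $C\min(1,\tau^{-r/2})$. As $r\ge3$,
$$\nu=\int_0^\infty(\delta_0-\delta_u)^{*r}*P_\tau\,d\tau$$
has total variation at most $C$. From $dP_\tau/d\tau=(K-\delta_0)*P_\tau$ we get $\nu*(\delta_0-K)=(\delta_0-\delta_u)^{*r}$. Take images under $H$ and convolve with $f$. This gives
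$$\|\Delta^r_{Hu}f\|\le C\|f-K_H*f\|\le CR(H),$$
the last step by Jensen's inequality.

For (ii) and (iii) we may take $G=I$, because a linear change of variables preserves symmetric norms and the inequalities are homogeneous in the norm. We use symmetrization and the contraction principle (Ledoux and Talagrand (1991)). The latter says that $E\|\sum\sigma_ia_ig_i\|\le\max|a_i|\,E\|\sum\sigma_ig_i\|$ for real $a_i$.

(ii) By Fourier inversion,
$$\Big|\sum_i\sigma_i\psi(x-X_i)\Big|\le C\sum_z\int|\hat\psi(\xi)|\,\Big|\sum_j\sigma_je^{-\mathrm i\xi\cdot X_j}I_{Q(X_j)}(x+z)\Big|\,d\xi,$$
where $z$ runs over $\mathbf Z^d\cap[-r-1,r+1]^d$. Take norms and expectations, and apply the contraction principle to the real and imaginary parts. Symmetrization then gives (ii).

(iii) Choose an integer $k$, depending only on $K$, such that $K_H$ gives mass at least $1/2$ to $[-k,k]^d$ whenever $|H|\le2$. Let $Q^+=Q+[-k,k]^d$. Divide the cells into $(2k+1)^d$ classes so that, within each class, the sets $Q^+$ are disjoint. Fix one class $\mathcal C$, and put $T=\sum\sigma_iK_H(\cdot-X_i)$.

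Attach further independent signs $\sigma_Q'$ to the cells. Replacing $\sigma_i$ by $\sigma_i\sigma'_{Q(X_i)}$ does not change the law of $T$. Multiply the resulting function by $\sum_{Q\in\mathcal C}\sigma'_QI_{Q^+}$ and average over the new signs. This shows that
$$E\Big\|\sum_{Q\in\mathcal C}I_{Q^+}\sum_{X_i\in Q}\sigma_iK_H(\cdot-X_i)\Big\|\le E\|T\|.$$
By (2.2), the norm on the left does not increase if we average the function over each $Q^+$ and then restrict it to $Q$. The coefficient of $\sigma_iI_{Q(X_i)}$ is then at least $\frac12(2k+1)^{-d}$. Contraction and summation over the classes give $E\|S_G\|\le CE\|T\|/n$. Finally, symmetrization gives
$$E\|T\|/n\le2E\|f_{n,H}-K_H*f\|+\|K_H*f\|/\sqrt n\le4R(H)+\|f\|/\sqrt n.$$

**Proof of Theorem 1.** In case (a) put $p=\infty$ and $M=\sup f$, which is finite. The positive constants $c_f$, $C_f$ and $\delta$, and the meaning of "large $n$", may depend on $f$, $K$ and $p$. They do not depend on $H$ or, in case (a), on the norm. Note that $\|f\|\le C_f$.

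*Step 1: lower bounds for $R(H)$.* Let $\chi\not\equiv0$ be smooth, with values in $[0,1]$ and support in a unit cube. The function $w=\chi*f$ is nonzero, vanishes at infinity and has bounded derivatives. Hence $\|\partial_e^rw\|_\infty$ is positive and continuous in the unit vector $e$. By (2.3) and Taylor's formula,
$$\|\Delta_y^rf\|\ge\|\Delta_y^rw\|_\infty\ge c_f|y|^r$$
for small $y$. Lemma 3(i) yields
$$R(H)\ge c_f\min(1,|H|)^r. \tag{2.15}$$

For a cell $Q$ with $n\mu(Q)=m$, the sum $\sum\sigma_iI_Q(X_i)$ has second moment $m$ and fourth moment at most $m+3m^2$. Its first absolute moment is therefore at least $\frac12\min(m,\sqrt m)$. If $\bar f$ is the average of $f$ over the cells of $H$, Jensen's inequality gives
$$E\|S_H\|\ge\tfrac12\min\big(1,(n|\det H|)^{-1/2}\big)\,\|\min(\bar f,1)\|.$$
As $|H|\to0$ we have $\bar f\to f$ in $L_1$, so the last norm is at least $c_f$ by (2.3). Apply Lemma 3(iii) with $G=H$. For a small enough $\delta$ and large $n$, we obtain
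$$R(H)\ge c_f\min\big(1,(n|\det H|)^{-1/2}\big)\ge\|f\|/\sqrt n\qquad\text{if }|H|\le\delta. \tag{2.16}$$

*Step 2: reduction to the remainder.* Translation of $f$ is continuous in $L_1\cap L_\infty$ in case (a), and in $L_p$ in case (b). By (2.3) and (2.8), the error on $\mathcal E$ is bounded by a nonrandom sequence tending to zero, uniformly in the norm. Thus $\|\hat f_n-f\|\le R(H)$ on $\mathcal E$, for large $n$, whenever $R(H)\ge c_f$.

By (2.15) and (2.16), it remains to treat $|H|\le\delta$ and $n|\det H|\ge2\lambda_0$. Here $\lambda_0=\max(1,2/M)$ in case (a), and $\lambda_0=1$ in case (b).

For such $H$ we have $|H^{-1}|\le n$. Rounding the entries gives, for large $n$, a matrix $G\in\mathcal G$ with
$$|H^{-1}G-I|\le d/n,\qquad\lambda:=nv\ge\lambda_0,\qquad v\le1.$$
By (2.4), Lemma 3 and (2.16),
$$\|b_G\|+E\|Z_G\|+E\|S_G\|\le CR(H). \tag{2.17}$$
In view of (2.7), we need only prove that $\rho(\bar\theta_G)\le CR(H)$.

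Hölder's inequality gives $m_G\le\lambda\|f\|_pv^{-1/p}$. Hence, on $\mathcal E$,
$$\bar\theta_G\le C_f\ell\lambda^{-1/2}v^{-1/(2p)},\qquad\varepsilon\le\ell\lambda^{-1/2}v^{1/2}.$$
Use $\rho(\theta)=\theta^{1-1/p}\varepsilon^{1/p}$ in case (b), and $\rho(\theta)\le\max(\theta,\varepsilon)$ in case (a). In both cases
$$\rho(\bar\theta_G)\le C_f\ell\lambda^{-1/2}v^{1/(2p^2)}. \tag{2.18}$$

Let $\gamma=1/(4r)$. If $v>n^{-\gamma}$, then (2.18) is $o(n^{-1/4})$, while $R(H)\ge c_fn^{-1/4}$ by (2.15). If $v\le n^{-\gamma}$ and $p<\infty$, then (2.18) is $o(\lambda^{-1/2})$, and (2.16) applies.

*Step 3: case (a) with $v\le n^{-\gamma}$.* Here the remainder need not be negligible, but it is dominated by the noise. Let $B$ be Binomial$(n,Mv/2)$, and let $k$ be the largest integer with $P\{B\ge k\}\ge n^{-\gamma/8}$. Since $P\{B\ge\lfloor EB\rfloor\}\ge1/2$, for large $n$ we have
$$k\ge\max(1,\lambda M/4).$$
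Restarting the trials after every $(k+1)$st success shows that $P\{B\ge j(k+1)\}\le n^{-j\gamma/8}$ for each positive integer $j$.

Every cell has probability at most $Mv$. Collect the cells into at most $n$ groups of probability at most $2Mv$, and split each group into four sets of equal probability. Take $j=j(d,r)$ large. A union bound gives an event $\mathcal E'$ of probability at least $1-n^{-D}$ on which $N_G\le Ck$ for all $G$ under consideration. This event does not depend on the norm. Since also $m_G\le\lambda M\le4k$,
$$\bar\theta_G\le C\theta_G(k)\qquad\text{on }\mathcal E'. \tag{2.19}$$

We now bound $E\|S_G\|$ from below. By the Paley–Zygmund inequality, a sum of $m$ fair signs is at least $\sqrt m/2$ with probability at least $3/32>e^{-3}$. Dividing $N$ signs into $i\le N$ nearly equal blocks, we find that their sum is at least $(Ni/8)^{1/2}$ with probability at least $e^{-3i}$. Take $i=\min(k,\lfloor\gamma\ell/24\rfloor)$. Given the data, each cell with at least $k$ observations then satisfies $|S_G|\ge c\theta_G(k)$ with probability at least $n^{-\gamma/8}$, independently of the other cells.

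There is a ball on which $f>M/2$. If $\delta$ is small, it contains at least $c_f/v$ cells. Each of them has at least $k$ observations with probability at least $n^{-\gamma/8}$. These events are negatively correlated (Joag-Dev and Proschan (1983)), and $n^{-\gamma/4}/v\to\infty$. Two applications of Chebyshev's inequality show that, with probability at least $1/2$,
$$\operatorname{vol}\{|S_G|\ge c\theta_G(k)\}\ge c_fn^{-\gamma/4}.$$
On the other hand, $\theta_G(k)\ge\sqrt k/\lambda$, so that
$$\varepsilon/\theta_G(k)\le2(\ell v/M)^{1/2}=o(n^{-\gamma/4}).$$
By (2.19) and the definition of $\rho$, it follows that $\rho(\bar\theta_G)\le CE\|S_G\|$ on $\mathcal E'$ for large $n$. With (2.17), this proves (1.1) outside an event of probability at most $2n^{-D}\le n^{-2}$.

By (2.5), the exceptional event contributes at most $C_f/n$ to the expected error. By (2.15) and (2.16), $\inf_HR(H)\ge c_f/\sqrt n$. The bound in expectation follows.

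**Proof of Theorem 2.** By (2.8) and the Borel–Cantelli lemma, (i) implies (ii). By equivariance, (ii) implies (iii).

Suppose that (iii) holds for estimates $\tilde f_n$, and fix $\eta>0$. Write $f_y=f(\cdot-y)$. For some $n$, the set
$$T=\big\{y:\ P_y\{\|\tilde f_n-f_y\|\le\eta\}>2/3\big\}$$
is not null. Translation is continuous in $L_1$. So there is a $\delta>0$ such that the probabilities of any event under $n$ observations from $f_y$ and from $f_{y'}$ differ by less than $1/3$ when $|y-y'|<\delta$.

If in addition $y,y'\in T$, some sample must satisfy both $\|\tilde f_n-f_y\|\le\eta$ and $\|\tilde f_n-f_{y'}\|\le\eta$. Hence $\|\Delta_{y-y'}f\|\le2\eta$.

The closure of $T$ has positive measure. By Steinhaus's theorem, $T-T$ is dense in a neighborhood of the origin. The map $u\mapsto\|\Delta_uf\|$ is lower semicontinuous, by continuity of translation in $L_1$ and Fatou's lemma for the norm. Therefore $\|\Delta_uf\|\le2\eta$ for all small $u$, which proves (i).

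**Proof of Theorem 3.** Constants may now depend on $\mathcal N$ and $p$. By (2.5), the complement of $\mathcal E$ contributes $O(1/n)$ to the risk, so we work on $\mathcal E$. We apply (2.6) with a different matrix at each level.

For $0<t\le1$ and $0<w\le1/t$ put
$$h_j=(tw^{1/q_j})^{1/\beta_j}\le1,\qquad\lambda=n\prod_jh_j=nt^{1/\beta}w^{1/s}.$$
Let $G=G(t,w)$ be the diagonal matrix obtained by rounding each $h_j$ up to a power of two. If $\lambda\ge1$, then $G\in\mathcal G$. By (2.4),
$$\|b_{G,j}\|_{q_j}\le Ctw^{1/q_j}. \tag{2.20}$$
Since $\Phi_t(g)\le t^{1-q}\|g\|_q^q$ for finite $q\ge1$, this gives $\Phi_{Ct}(b_G)\le Ctw$. Terms with $q_j=\infty$ contribute nothing.

For $q\ge2$, Rosenthal's inequality gives
$$E|Z_G(x)|^q\le C_q\big((\bar f(x)/\lambda)^{q/2}+\bar f(x)\lambda^{1-q}\big),\qquad\bar f=|\psi_G|*f.$$
The function $\bar f$ is bounded and integrable, uniformly over $\mathcal N$ and $G$. So $E\Phi_t(Z_G)\le C_qt(\lambda t^2)^{-q/2}$ when $\lambda\ge1$. Furthermore, $\bar\theta_G\le C\sqrt{\ell(\lambda+\ell)}/\lambda$, which is at most $Ct$ if $\lambda t^2\ge\ell$.

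Put $\Psi(t)=\Phi_{C't}(\hat f_n-f)$, with $C'$ large. For $\lambda\ge1$, (2.6) now gives
$$\Psi(t)\le Ctw+C_q\big(t(\lambda t^2)^{-q/2}+\varepsilon\big)I_{[\lambda t^2<\ell]}. \tag{2.21}$$
Taking $G=I$ in (2.6) shows also that $\Psi(0)\le C$ and $\Psi(1)=0$. For finite $p>1$,
$$\|\hat f_n-f\|_p^p=p(p-1)\int_0^\infty t^{p-2}\Phi_t(\hat f_n-f)\,dt\le C\int_0^1t^{p-2}\Psi(t)\,dt. \tag{2.22}$$

Let $t_0=n^{-\beta/(2\beta+1)}$. As $q$ runs through $[2,\infty)$, the number $\pi=(2+1/\beta)/(2/q+1/s)$ runs through $[p_-,p_+)$. Choose $w=(t_0/t)^\pi$, so that $\lambda t^2=w^{-2/q}$. If $w\le1/t$, then $\lambda\ge1$ and (2.21) applies. If $w>1/t$, we use $\Psi\le C$. In either case
$$\Psi(t)\le C_q\min\{1,\ t(t_0/t)^\pi\}+C_q\varepsilon I_{[t<t_0\ell^{q/(2\pi)}]}. \tag{2.23}$$
The last term contributes $o(t_0^p)$ to (2.22), because $t_0/\varepsilon$ grows at least as fast as a power of $n$.

If $p_-<p<p_+$, use (2.23) with $\pi=p_-$ below $t_0$, and with some $\pi>p$ above $t_0$. Then (2.22) is $O(t_0^p)$, which is the second rate.

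If $p<p_-$, use $\pi=p_-$ throughout. The two terms in the minimum agree at
$$t_1=t_0^{p_-/(p_--1)}=n^{-1/(1+1/\beta-1/s)}.$$
Since $t_0^p\le t_1^{p-1}$, (2.22) is $O(t_1^{p-1})$. This is the first rate.

Now let $p>p_+$, so that $s<\infty$, and put $t_2=(\ell/n)^{\beta/(2\beta+1)}$. For $t_2\le t\le1$, the choice $w=(t_2/t)^{p_+}$ gives $\lambda t^2=\ell$. Hence $\Psi(t)\le Ct(t_2/t)^{p_+}$ by (2.21). By (2.23), the levels below $t_2$ contribute $O(t_2^p)$ to (2.22). Thus, if $\Psi(t_3)=0$ for some $t_3\in[t_2,1]$, then
$$\|\hat f_n-f\|_\infty\le Ct_3,\qquad\|\hat f_n-f\|_p^p\le C(\ell/n)^st_3^{\,p-p_+}\quad(p<\infty). \tag{2.24}$$
With $t_3=1$ this is the third rate.

Finally, suppose that $s>1$. Let $G(t)=G(t,w)$ with $w=t^{1/(\beta(1-1/s))}$, so that $\prod h_j=w$. For $G=G(t)$ and $G'=G(t/2)$,
$$\psi_G*f-\psi_{G'}*f=\psi_{G'}*b_G-\psi_G*b_{G'}.$$
By (2.20) and Hölder's inequality, the right side is bounded by $Ct$ in absolute value. Summing over $t,t/2,t/4,\dots$ gives $\|b_{G(t)}\|_\infty\le Ct$. At
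$$t_3=(\ell/n)^{(1-1/s)/(2-2/s+1/\beta)}$$
we have $\lambda t_3^2=\ell$, so (2.6) gives $\Psi(t_3)=0$ when $C'$ is large enough. Substitution in (2.24) yields the fourth rate.

**Remark.** Inequalities (2.6) and (2.7) hold for every density and every $n\ge3$. The hypotheses of Theorem 1 serve only to absorb the term $\rho(\bar\theta_G)$ and to pass from $\psi$ and $\mathcal G$ to all kernels and matrices. We do not claim (1.1) for norms other than $L_p$, $p<\infty$, when $f$ is not uniformly continuous.
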